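# How Much Weak-to-strong Generalization Is Possible under Spurious Correlations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Dong and Lei (2026) showed that weak-to-strong (W2S) fine-tuning can fail when the teacher's labeled data and the student's unlabeled data have different minority fractions. We determine what the best possible student achieves in their model, and find that the failure is entirely avoidable. Suppose the teacher fits $pd$ parameters to $n$ labels with noise variance $\sigma_y^2$, where $d$ is the core dimension. We give a polynomial-time student that uses no true labels and no group labels and has asymptotic excess risk $\sigma_y^2d/(n-pd)$ on every group. This value does not depend on the minority fractions, the group separation, or the teacher–student similarity, and it is always strictly below the teacher's risk. After a scalar shrinkage the student is exactly minimax, even among procedures that see the teacher's weights. Any number of pseudolabels growing faster than $d$ suffices, and this condition is sharp. We then treat arbitrary teachers and arbitrary hidden subpopulations. There the method competes with the best reweighting of the unlabeled data, at a rate that is optimal for teachers that are linear within each subpopulation.

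## 1 Introduction

A strong pre-trained student often outperforms the weak teacher whose predictions it was trained on (Burns et al., 2024). Whether this can be relied on depends on what happens when the data contain hidden, unevenly represented groups.

Liu, Dong and Lei (2026), henceforth LDL, introduced a regression model for this question. Their teacher is trained with minority fraction $\eta_\ell$, and their student is fitted to pseudolabels with minority fraction $\eta_u$. They found that least-squares fine-tuning improves on the teacher when $\eta_u=\eta_\ell$ and can fail otherwise. They also proposed a retraining method that needs no group labels, and supported it with experiments.

This leaves open whether the failure belongs to the problem or to the training procedure. If mismatched pseudolabels lack the necessary information, one must collect different data. If they contain it, one needs a better student. We therefore ask: *what is the smallest risk any student can reach, and can it be reached without knowing the groups or how the teacher's data were sampled?*

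**Our contributions.**

- **The exact limit of W2S under spurious correlations.** In LDL's model we find the asymptotic minimax risk, including its constant (Theorems 1 and 2). Group imbalance does not enter it. In effect, each spurious parameter of the teacher wastes one label, and nothing else is lost.
- **An optimal group-label-free method.** Deflated-W2S finds the directions in which the teacher's behavior varies across hidden contexts and projects them out of the student. It beats the teacher on both groups for all $\eta_\ell,\eta_u$. No method based only on losses or filters of the residual can match it (Proposition 1).
- **A guarantee beyond the model.** For general teachers and any number of hidden subpopulations, the deflation step satisfies a finite-sample oracle inequality against all reweightings of the unlabeled data (Theorem 3). For teachers that are linear within each subpopulation, we prove a matching lower bound (Theorem 4).

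### 1.1 Related Works

**W2S generalization.** The analyses closest to ours compute the risk of a specified student, through its misfit with the teacher (Charikar et al., 2024) or through high-dimensional regression (Ildiz et al., 2025; Dong et al., 2025; LDL). He and Huang (2026) correct a teacher without labels, using invariances supplied in advance. Li and Cai (2026) show that the best combination of several teachers is in general not identifiable without labels, and they quantify the labels needed. We have one teacher and no supplied invariances. Identifiability comes from the fact that the teacher's estimation error is not aligned with the task. We know of no earlier minimax characterization in LDL's model, nor any guarantee for a group-label-free remedy in it.

**Group robustness.** The maximin effect of Meinshausen and Bühlmann (2015) is the minimum-norm point of the convex hull of group-specific coefficients. We use the same geometric idea with the affine hull, to cancel a teacher's error. This is also akin to covariance adjustment (Rao, 1967). Wang et al. (2022) project out a spurious subspace estimated from labeled environments. Lin et al. (2022) show that invariance cannot in general be learned without environment information or further assumptions.

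**Spectral methods.** Residual-weighted second moments go back to principal Hessian directions (Li, 1992). Related matrices are standard for mixtures of regressions (Chaganty and Liang, 2013), heteroscedastic regression (Baby et al., 2023) and robust estimation (Diakonikolas et al., 2019). The squared-error rate $\sqrt{d/N}$ for weakly separated two-component mixtures is due to Chen et al. (2014), and one of our lower-bound constructions follows that phenomenon.

## 2 A Minimax Theory of W2S under Spurious Correlation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_1$ for the first basis vector, and $\operatorname{col}A$ for the column space of $A$. For a projector $P$, let $P^\perp=I-P$. "Whp" means with probability tending to one.

### 2.1 Problem Setup

We use LDL's model.

**Definition 1 (Task).** Under $\mathcal D(\eta)$, an input $x$ has a group label $g\sim\mathrm{Bernoulli}(\eta)$, a group feature $\xi\mid g\sim\mathcal N(g\mu_\xi,\sigma_\xi^2I)$, and a core feature $z\sim\mathcal N(0,I_d)$ independent of $(g,\xi)$. Its label is $y=z^\top\beta_*+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma_y^2)$. The excess risk at test fraction $\eta_t$ is
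$$\mathrm{ER}_{\eta_t}(f)=\mathbb E_{\mathcal D(\eta_t)}\big(f(x)-z^\top\beta_*\big)^2 .$$

**Definition 2 (Weak and strong models).** Let $T,S,U_S$ have orthonormal columns. Put $w=[1;T^\top\xi]\in\mathbb R^{p}$ and $\psi=[1;S^\top\xi]\in\mathbb R^{p_S}$, where $2\le p_S\le p$. We call $w$ the *context* of $x$.

1. The teacher is $f_T(x)=z^\top\Theta w$, where $\Theta\in\mathbb R^{d\times p}$ is the least-squares fit on the features $z\otimes w$ of $n$ labeled samples from $\mathcal D(\eta_\ell)$.
2. The student's representation is $\varphi_S(x)=U_S(z\otimes\psi)$. It receives $\varphi_i=\varphi_S(x_i)$ and $\hat y_i=f_T(x_i)$ for $2N$ fresh inputs from $\mathcal D(\eta_u)$.

Write $\mu_T=T^\top\mu_\xi$, $\mu_S=S^\top\mu_\xi$ and $\Xi=T^\top S$.

**Assumption 1 (Asymptotic limit).** We let $d,n\to\infty$ with $d/n\to\gamma\in(0,1/p)$ and $\|\beta_*\|\le B$. The quantities $B,\sigma_y,\sigma_\xi>0$, the fractions, and $\mu_\xi,T,S$ are fixed.

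Our student knows $d$ and no other model parameter. In particular it does not know $U_S$, so it is not told which of its features are core features.

### 2.2 Deflated-W2S Method

Write the teacher's error as
$$\Delta=\Theta-\beta_*\mathbf e_1^\top=[\Delta_0,\Delta_1],\qquad \Delta_0\in\mathbb R^d,\quad\Delta_1\in\mathbb R^{d\times(p-1)} .$$
In context $w$, the teacher is linear in $z$ with coefficient $\Theta w$. These coefficients fill the affine space $\beta_*+\Delta_0+\operatorname{col}\Delta_1$. Regressing pseudolabels on $z$ selects the point corresponding to the mean unlabeled context, which may be a poor one.

The best point is the one nearest to the unknown $\beta_*$. However, $\operatorname{col}\Delta_1$ is a random low-dimensional subspace and is nearly orthogonal to $\beta_*$. So the point nearest to $\beta_*$ is nearly the point nearest to the origin. To compute that point one needs only $\operatorname{col}\Delta_1$, and the residuals reveal this subspace.

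Let $h(s)=1-\exp(-s^2/2)$.

**Algorithm 1: Deflate$(k,t)$.** The input is $(z_i,\hat y_i)_{i\le2N}$, an integer $k\ge0$ and a scale $t>0$.

1. Let $\hat b$ be the least-squares fit on the samples $i\le N$.
2. With $r_i=\hat y_i-z_i^\top\hat b$, form $\hat M=\frac1N\sum_{i>N}h(r_i/t)(z_iz_i^\top-I)$.
3. Among the $k$ largest eigenvalues of $\hat M$, keep those exceeding $1/(k+1)$. Let $\hat P$ project onto their eigenvectors, with ties broken uniformly at random.
4. Return $\hat\beta=\hat P^\perp\hat b$.

To apply this, the student must locate $z$ inside $\varphi_S$. The projector $A$ onto the core coordinates satisfies $\varphi_S^\top A\varphi_S\approx d$ in every context. We solve this equation for $A$ by a few gradient steps.

**Algorithm 2: Deflated-W2S.** The input is $(\varphi_i,\hat y_i)_{i\le2N}$ and $d$. Discard samples if necessary so that $N\le d^2$. Put $J=\lceil\frac1{10}\log(N/d)\rceil$ and $\bar\varphi_i=\varphi_i/\|\varphi_i\|$.

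1. Starting from $A_0=0$, compute for $0\le j<J$
$$A_{j+1}=A_j-\frac dN\sum_{i\le N}\Big(\bar\varphi_i^\top A_j\bar\varphi_i-\frac d{\|\varphi_i\|^2}\Big)\bar\varphi_i\bar\varphi_i^\top .$$
2. Let $\hat U$ hold the top $d$ eigenvectors of $A_J$, and set $\hat z_i=\hat U^\top\varphi_i\,\mathbf 1\{\|\varphi_i\|^2\le Jd\}$.
3. Run Deflate$(J,1)$ on $(\hat z_i,\hat y_i)$ to get $\hat\beta$. Return $\hat f(x)=\varphi_S(x)^\top\hat U\hat\beta$.

### 2.3 Optimal W2S Generalization

Define
$$\rho^2=\frac{\sigma_y^2\gamma}{1-p\gamma},\qquad R_*=\frac{\rho^2B^2}{\rho^2+B^2}.$$

**Theorem 1 (W2S for all group fractions; Appendix B.2).** Under Assumption 1, let $N/d\to\infty$. The following hold for all $\eta_\ell,\eta_u,\eta_t\in[0,1]$, uniformly over $\|\beta_*\|\le B$.

(a) $\mathrm{ER}_{\eta_t}(\hat f)\to\rho^2$ in probability.

(b) The W2S gain satisfies
$$\mathrm{ER}_{\eta_t}(f_T)-\mathrm{ER}_{\eta_t}(\hat f)\ \ge\ \sigma_y^2\gamma\Big(p-2+\frac{\sigma_\xi^2}{\sigma_\xi^2+\eta_\ell(1-\eta_\ell)\|\mu_T\|^2}\Big)-o_{\mathbb P}(1).$$

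(c) The shrunken student $\frac{B^2}{B^2+\rho^2}\hat f$ has excess risk at most $R_*+o_{\mathbb P}(1)$.

The shrinkage in (c) is the classical one of Pinsker (1980), and it uses $B$ and $\rho$. Since $R_*\to\rho^2$ as $B\to\infty$, the unshrunken student is optimal when no norm bound is available.

**Theorem 2 (Matching lower bounds; Appendix B.3).** Under Assumption 1, draw $\beta_*$ uniformly from the sphere of radius $B$.

(a) Let $\tilde f$ be computed in any way from the teacher's weights $\Theta$, all model parameters other than $\beta_*$, and any amount of fresh unlabeled data with group labels. Then $\mathrm{ER}_{\eta_t}(\tilde f)\ge R_*-o_{\mathbb P}(1)$.

(b) Suppose $p_S<p$ and $N=O(d)$. Let $\tilde f$ be computed from $(\varphi_i,g_i,\hat y_i)_{i\le2N}$ and the model parameters other than $\beta_*$. Then $\mathrm{ER}_{\eta_t}(\tilde f)\ge R_*+c$ whp, for a constant $c>0$.

Thus $R_*$ is the minimax risk. When $p_S<p$, the condition $N/d\to\infty$ is necessary and sufficient to attain it from pseudolabels.

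Could a more conventional remedy do as well? Call a procedure on $(\varphi_i,\hat y_i)$ *equivariant* if adding $\varphi_i^\top\theta$ to every pseudolabel adds $\varphi_S^\top\theta$ to its output, for all $\theta$. This covers least squares, unpenalized minimization of any loss of the residual, and any number of rounds of filtering or reweighting by residuals.

**Proposition 1 (Equivariant students pay for mismatch; Appendix B.4).** Under Assumption 1, let $\eta_u=\frac12$, $\Xi=0$ and $\mu_S=0$. For any $N$ and any $\varepsilon>0$, every equivariant procedure has excess risk at least
$$\sigma_y^2\gamma\Big(1+\frac{(\frac12-\eta_\ell)^2\|\mu_T\|^2}{\sigma_\xi^2+\eta_\ell(1-\eta_\ell)\|\mu_T\|^2}\Big)-\varepsilon$$
with probability at least $\frac12-o(1)$.

At $\eta_\ell=0$ this bound grows without limit in $\|\mu_T\|$, while $\rho^2$ and the teacher's majority-group risk do not change.

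**Remark 1 (What spurious correlations cost).**

- The value $\rho^2$ is the teacher's limiting risk in its single best context (Lemma 1). The student reaches that accuracy on every group at once.
- It is also the limiting risk of least squares on the core features with $n-(p-1)d$ true labels.
- Theorem 1(a,c) and Theorem 2(a) do not need two Gaussian groups. Their proofs apply to any fixed labeled, unlabeled and test laws of $\xi$ that are sub-Gaussian and have densities.

**Remark 2 (Comparison with LDL's formulas).** We do not use LDL's risk formulas, and our constants differ for two reasons. First, their Lemma 2 infers an operator-norm bound from bounds on individual blocks, which loses the finite-$\gamma$ variance inflation. For $p=1$ that argument would give $\gamma$ instead of the inverse-Wishart value $\gamma/(1-\gamma)$. Second, their second-moment matrices contain $\eta^2\mu\mu^\top$, whereas the mixture in Definition 1 gives $\eta\mu\mu^\top$. Proposition 1 confirms their qualitative conclusion that vanilla fine-tuning can fail under mismatch.

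## 3 Arbitrary Teachers and Hidden Subpopulations

We now drop the tensor structure, the training rule and the asymptotics.

**Definition 3 (General teacher).** An input is $x=(z,u,\zeta)$, with $z\sim\mathcal N(0,I_d)$ independent of $(u,\zeta)$. The hidden context $u$ and the side information $\zeta$ take values in arbitrary spaces. The student observes $z$ and $f_T(x)=z^\top\beta_*+e(x)$, where $e$ is any function with $\mathbb E[e^4\mid u]\le m^2$.

Let $\delta(u)=\mathbb E[ze\mid u]$ be the linear part of the error in context $u$, and let $\tilde e=e-z^\top\delta(u)$ be the remainder. For a unit vector $a$, let $\tilde e_a$ be $\tilde e$ averaged over the coordinate $a^\top z$. Define
$$\iota=\sup_{\|a\|=1}\mathbb E(\tilde e-\tilde e_a)^2 .$$
This is the largest influence of one direction on the remainder. It vanishes if $e=z^\top\delta(u)+e_0(u,\zeta)$. For smooth teachers, the Gaussian Poincaré inequality gives $\iota\le\|\mathbb E\,\nabla_z\tilde e\,\nabla_z\tilde e^\top\|$, which is small when the nonlinearity is spread over many directions.

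A *reweighting* is a function $\varrho(u)$, possibly signed, with $\mathbb E\varrho=1$. An oracle that observes $u$ and fits infinitely many pseudolabels with weights $\varrho$ obtains the coefficient $\beta_*+\delta_\varrho$, where $\delta_\varrho=\mathbb E[\varrho(u)\delta(u)]$.

**Theorem 3 (Competing with every reweighting; Appendix C.1).** Let $d\ge5$ and $N\ge2d$. Run Deflate$(k,30\sqrt m)$ and put $R=\mathbb E\|\hat P^\perp(\hat b-\beta_*)\|^2$. For an absolute constant $C$,
$$\sqrt R\ \le\ \inf_\varrho\Big\{\|\delta_\varrho\|+C\sqrt{m\,\mathbb E\varrho^2}\,\Big(\frac1{k+1}+\sqrt{\frac dN}+\sqrt{\frac\iota m}\Big)^{1/2}\Big\}.\tag{1}$$

(a) *With no true labels,*
$$\mathbb E\|\hat\beta-\beta_*\|^2=R+\beta_*^\top(\mathbb E\hat P)\beta_* .$$
The last term is at most $2k\|\beta_*\|^2/d$ if $e$ depends on $z$ only through a subspace of dimension at most $d/2$ that is orthogonal to $\beta_*$. For any fixed $e$, its average over $\beta_*\sim\mathcal N(0,B^2I/d)$ is at most $kB^2/d$.

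(b) *With $L\ge k+2$ fresh true labels and no group labels,* refit the removed directions by least squares. For every $e$ and $\beta_*$, the expected excess risk is at most $R+(R+\sigma_y^2)k/(L-k-1)$.

For a hidden subpopulation of mass $\pi$, take $\varrho$ to be its indicator divided by $\pi$. Then $\mathbb E\varrho^2=1/\pi$, and $\|\delta_\varrho\|^2$ is at most the teacher's excess risk on that subpopulation. So the student approaches the teacher's accuracy on its best subpopulation, even a minority one. The teacher's error may be a systematic bias. The refitting calculation in (b) is standard and also appears in Li and Cai (2026).

For the lower bound, let $\mathcal T(m,\kappa)$ consist of all instances of Definition 3 with $\iota=0$ for which some reweighting has $\mathbb E\varrho^2\le\kappa$ and $\delta_\varrho=0$. The oracle has zero risk on this class.

**Theorem 4 (Optimal rate; Appendix C.2).** Let $d\ge5$, $N\ge2d$, $\kappa\ge2$ and $B^2\ge m$, and let $\beta_*\sim\mathcal N(0,B^2I/d)$. Over all estimators based on $(z_i,\hat y_i)_{i\le2N}$, and up to absolute constants,
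$$\inf_{\tilde\beta}\ \sup_{\mathcal T(m,\kappa)}\mathbb E\|\tilde\beta-\beta_*\|^2\ \asymp\ \min\Big\{m,\ \ \kappa m\sqrt{\frac dN}+B\sqrt{\frac{\kappa m}d}\Big\}.$$
Algorithm 1 attains this rate.

The last term persists with unlimited pseudolabels and vanishes as $d$ grows. High dimension is therefore necessary for label-free correction on this class.

## 4 Conclusions, Discussions, and Future Directions

In LDL's model, spurious correlations place no information-theoretic obstacle in the way of W2S. The optimal risk is free of the group fractions, and a student can attain it from its own features and the pseudolabels.

The results have limits. They assume real-valued pseudolabels and a Gaussian core independent of the hidden context. The label-free guarantees need the teacher's variation across contexts to be unaligned with $\beta_*$. A teacher that shrinks the signal differently in different groups violates this, and deflation can then remove signal. In that case Theorem 3(b) should be used. The schedule in Algorithm 2 was chosen for the proof, and we report no experiments. The exact minimax risk at a fixed ratio $d/N$, and the case of hard pseudolabels, remain open.

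## Appendix A: Additional Notations and Standard Facts

Positive constants $c,C$ may change from line to line. In Appendix B they may depend on the fixed model parameters. Elsewhere they are absolute.

**(F1)** Let $(v_i,\alpha_i)$ be i.i.d., with $|\alpha_i|\le1$ and $v_i\in\mathbb R^D$ sub-Gaussian with an absolute constant. For $N\ge D$,
$$\Big\|\frac1N\sum_{i\le N}\alpha_iv_iv_i^\top-\mathbb E\,\alpha vv^\top\Big\|\le C\sqrt{D/N},$$
both in expectation and with probability at least $1-2\exp(-D)$. This is Bernstein's inequality on a $\frac14$-net, as in Vershynin (2018, Theorem 4.6.1).

**(F2)** For a $2N\times d$ standard Gaussian matrix, whp as $d\to\infty$, every submatrix of $s$ rows has squared norm at most $C(d+s\log(6N/s))$, simultaneously for all $s$. This follows by a union bound from $\Pr[\|Z\|>\sqrt s+\sqrt d+\tau]\le\exp(-\tau^2/2)$ for $s\times d$ Gaussian $Z$.

**(F3)** (Hanson–Wright.) For standard Gaussian $v$,
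$$\Pr\big[|v^\top Av-\operatorname{tr}A|>s\big]\le2\exp\big(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\big).$$

**(F4)** (Davis–Kahan.) Let $A\succeq0$ have rank $r$ and nonzero eigenvalues at least $\lambda$. The top-$r$ eigenspace of a symmetric $A'$ is within $C\|A-A'\|/\lambda$ of $\operatorname{col}A$ in operator norm. This holds for the projectors, and for orthonormal bases after a rotation.

**(F5)** For an $N\times d$ standard Gaussian $Z$ with $N\ge2d\ge4$, and $s\ge1$, we have $\Pr[N\|Z^+\|^2\ge30s^2]\le s^{-N/2}$. This follows from Halko et al. (2011, Proposition A.3).

## Appendix B: Proofs for Section 2

### B.1 The Teacher's Best Context

Let $P$ project onto $\operatorname{col}\Delta_1$. Let $\Gamma=\Delta^\top\Delta$ and $C_\ell=\mathbb E_{\mathcal D(\eta_\ell)}ww^\top$.

**Lemma 1.** Under Assumption 1:

(i) Whp $cI\preceq\Gamma\preceq CI$. Moreover $\Gamma\succeq\sigma_y^2\gamma C_\ell^{-1}-o_{\mathbb P}(1)I$.

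(ii) $\|P^\perp\Delta_0\|^2=\min_{w:\,w_1=1}\|\Delta w\|^2\to\rho^2$ in probability.

(iii) The law of $\Delta$ does not depend on $\beta_*$ and is invariant under $\Delta\mapsto O\Delta$ for orthogonal $O$. Hence $\|P\beta_*\|$ and $\langle\beta_*,P^\perp\Delta_0\rangle$ are $o_{\mathbb P}(1)$.

*Proof.* Let $W\in\mathbb R^{n\times p}$ have the labeled contexts $w_i^\top$ as rows. Let $D_k$ be the diagonal matrix of the $k$-th core coordinates of the labeled samples. The design is $\Phi=[D_1W,\dots,D_dW]$. It has full column rank almost surely: a maximal minor is a polynomial in the data, and it is nonzero when the corresponding $z_i\otimes w_i$ form a tensor-product basis.

Given $\Phi$, the stacked rows of $\Delta$ have law $\mathcal N(0,\sigma_y^2G)$, where $G=(\Phi^\top\Phi)^{-1}$. Write $G_{kl}$ for the $p\times p$ blocks of $G$.

*A weighted second moment.* Let $\Pi$ project onto $(\operatorname{col}\Phi)^\perp$, and set $H=\frac1n\sum_i\Pi_{ii}w_iw_i^\top$. Every $w_i$ has first coordinate $1$, so
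$$H_{11}=\operatorname{tr}\Pi/n=1-pd/n.\tag{2}$$
Since $0\le\Pi_{ii}\le1$, we have $H\preceq C_\ell+o_{\mathbb P}(1)I$.

The law of $w$ gives no mass to any hyperplane through the origin. By compactness, there is $s>0$ such that $\Pr[|a^\top w|\le s]\le(1-p\gamma)/4$ for all unit $a$. Slabs form a VC class. So whp, for all unit $a$, at most $n(1-p\gamma)/2$ indices have $|a^\top w_i|\le s$. By (2), the remaining indices have total weight $\sum\Pi_{ii}\ge n(1-p\gamma)/3$ for large $n$. Hence $H\succeq cI$ whp.

*Leaving out two coordinates.* For $k\ne l$, let $\Pi^{kl}$ project onto the orthogonal complement of all blocks of $\Phi$ except $k$ and $l$. Let $X=[D_kW,D_lW]$. By the Schur complement formula,
$$\begin{bmatrix}G_{kk}&G_{kl}\\G_{lk}&G_{ll}\end{bmatrix}=(X^\top\Pi^{kl}X)^{-1}.$$
Whp $\max_i\|w_i\|^2\le C\log n$. Condition on such a $W$ and on the other blocks. Each entry of $X^\top\Pi^{kl}X$ is then a quadratic form in the Gaussian diagonals of $D_k,D_l$. Its matrix has operator norm $O(\log n)$ and Frobenius norm $O(\sqrt n\log n)$. By (F3) and a union bound, whp all these entries, for all $k\ne l$, lie within $\sqrt n\log^2n$ of their conditional means.

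The conditional mean is block diagonal, with both blocks equal to $\sum_i\Pi^{kl}_{ii}w_iw_i^\top$. This equals $nH+O(\log n)$, because $\Pi^{kl}-\Pi$ is a projector of rank $2p$. Inverting gives, whp and uniformly in $k\neq l$,
$$G_{kk}=n^{-1}H^{-1}+O(n^{-3/2}\log^2n),\qquad G_{kl}=O(n^{-3/2}\log^2n).$$
Thus $\sum_kG_{kk}=\gamma H^{-1}+o_{\mathbb P}(1)$, and $\|G\|_F^2=O(n^{-1}\log^4n)$ whp.

*Conclusion.* Given $\Phi$, the matrix $\Gamma$ has mean $\sigma_y^2\sum_kG_{kk}$, and each entry has variance at most $2\sigma_y^4\|G\|_F^2$. Therefore
$$\Gamma=\sigma_y^2\gamma H^{-1}+o_{\mathbb P}(1),$$
which proves (i). For (ii), use (2) in
$$\min_{w_1=1}w^\top\Gamma w=\frac1{(\Gamma^{-1})_{11}}=\frac{\sigma_y^2\gamma}{H_{11}}+o_{\mathbb P}(1).$$

For (iii), $\Delta$ is the least-squares fit to the label noise alone. Replacing each labeled $z_i$ by $Oz_i$ replaces $\Delta$ by $O\Delta$. Hence $\mathbb E\|P\beta_*\|^2=(p-1)\|\beta_*\|^2/d$. Likewise $P^\perp\Delta_0$ has a uniformly random direction, and its norm is $O_{\mathbb P}(1)$. ∎

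### B.2 Proof of Theorem 1

Let $\nu=d/N$, so that $1/d\le\nu\to0$. Call a quantity *negligible* if its norm is at most $\nu^c$ whp, for some constant $c>0$. This property is preserved under finite sums and under multiplication by $O_{\mathbb P}(1)$ factors or fixed powers of $J$.

Algorithm 2 is unaffected by an isometric embedding of the features, so we may take $U_S=I$. Put $U_0=I_d\otimes\mathbf e_1$, so that $U_0^\top\varphi_S=z$.

**Step 1: the core subspace is recovered.** Write $\bar\varphi=\bar z\otimes\bar\psi$, with $\bar z=z/\|z\|$ and $\bar\psi=\psi/\|\psi\|$. On symmetric $p_S\times p_S$ matrices define
$$\mathcal L(F)=\mathbb E_{\mathcal D(\eta_u)}\big[(\bar\psi^\top F\bar\psi)\,\bar\psi\bar\psi^\top\big].$$
This map is self-adjoint, and $\langle F,\mathcal LF\rangle=\mathbb E(\bar\psi^\top F\bar\psi)^2\le\|F\|_F^2$. The expectation is positive for $F\ne0$, since $\psi^\top F\psi$ is a nonzero polynomial in $S^\top\xi$, which has a density. So the deterministic iteration
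$$F_0=0,\qquad F_{j+1}=F_j-\mathcal L(F_j-\mathbf e_1\mathbf e_1^\top)$$
satisfies $\|F_j-\mathbf e_1\mathbf e_1^\top\|_F\le(1-c)^j$.

Given $\bar\psi$, the vector $\sqrt d\,\bar\varphi$ is uniform on a sphere of radius $\sqrt d$ in a $d$-dimensional subspace. It is therefore sub-Gaussian with an absolute constant. Apply (F1) with weight $1$, and with the weights $\alpha_{ij}=\bar\psi_i^\top(F_j-\mathbf e_1\mathbf e_1^\top)\bar\psi_i\in[-1,1]$. Whp, $\frac dN\sum_i\bar\varphi_i\bar\varphi_i^\top\preceq2I$ on each half of the sample, and for all $j<J$,
$$\Big\|\frac dN\sum_{i\le N}\alpha_{ij}\bar\varphi_i\bar\varphi_i^\top-I\otimes\mathcal L(F_j-\mathbf e_1\mathbf e_1^\top)\Big\|\le C\sqrt\nu .$$

Next, $d/\|\varphi_i\|^2=(d/\|z_i\|^2)\bar\psi_{i1}^2$. Since $N\le d^2$, whp $\max_i|d/\|z_i\|^2-1|\le d^{-1/3}\le\nu^{1/3}$. Let $\varepsilon_j=\|A_j-I\otimes F_j\|$. The coefficient of $\bar\varphi_i\bar\varphi_i^\top$ in the sum defining $A_{j+1}$ then differs from $\alpha_{ij}$ by at most $\varepsilon_j+\nu^{1/3}$. Hence
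$$\varepsilon_{j+1}\le\varepsilon_j+2(\varepsilon_j+\nu^{1/3})+C\sqrt\nu .$$
It follows that $\varepsilon_J\le C3^J\nu^{1/3}\le C\nu^{1/5}$. Also $(1-c)^J$ is negligible, so $A_J-U_0U_0^\top$ is negligible. Rotating the columns of $\hat U$ does not change $\hat f$. By (F4), we may therefore assume that $\hat U-U_0$ is negligible.

**Step 2: the core features are recovered.** Let $Z$ and $\hat Z$ have rows $z_i^\top$ and $\hat z_i^\top$. The rows with $\|\varphi_i\|^2\le Jd$ satisfy $\sum\varphi_i\varphi_i^\top\preceq4JN\,I$. They contribute at most $2\sqrt{JN}\,\|\hat U-U_0\|$ to $\|\hat Z-Z\|$.

On the other rows, $\hat z_i-z_i=-z_i$. Whp all $\|z_i\|^2\le2d$, so these rows have $\|\psi_i\|^2>J/2$. That event has probability at most $C\exp(-cJ)$, so by Markov's inequality the fraction of such rows is negligible. Applying (F2) to them shows that $\|\hat Z-Z\|/\sqrt N$ is negligible.

**Step 3: the error subspace is recovered.** Condition on a teacher with $cI\preceq\Gamma\preceq CI$. Define
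$$\bar b=\Theta\,\mathbb E_{\mathcal D(\eta_u)}w,\qquad\omega=T^\top\xi-\mathbb E_{\mathcal D(\eta_u)}T^\top\xi,\qquad r_i^0=z_i^\top\Delta_1\omega_i .$$
Then $\hat y_i=z_i^\top\bar b+r_i^0$ and $\|\bar b\|\le C$.

The vectors $z_ir_i^0$ are centered, and $\mathbb E\|\frac1N\sum_{i\le N}z_ir_i^0\|^2=\frac{d+2}N\mathbb E\|\Delta_1\omega\|^2\le C\nu$. Together with (F1), Step 2 and $\|\hat y\|=O_{\mathbb P}(\sqrt N)$, this shows that
$$\frac1N\sum_{i\le N}\hat z_i\hat z_i^\top-I\qquad\text{and}\qquad\frac1N\sum_{i\le N}\hat z_i\hat y_i-\bar b$$
are negligible. So $\hat b-\bar b$ is negligible.

Since $r_i-r_i^0=z_i^\top\bar b-\hat z_i^\top\hat b$, whp $\sum_{i>N}(r_i-r_i^0)^2\le\varepsilon^2N$ for some $\varepsilon=\nu^c$. We now make three replacements in $\hat M$, each with negligible effect.

1. Replace $\hat z_i\hat z_i^\top$ by $z_iz_i^\top$. This is justified by Step 2 and $0\le h\le1$.
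2. Replace $h(r_i)$ by $h(r_i^0)$. As $h$ is 1-Lipschitz, all but $\varepsilon N$ of the weights change by at most $\sqrt\varepsilon$, and these contribute $O(\sqrt\varepsilon)$. By (F2), the others contribute $O(\nu+\varepsilon\log(6/\varepsilon))$.
3. Replace the average by its expectation $M=\mathbb E[h(r^0)(zz^\top-I)]$, using (F1).

Gaussian integration by parts gives, for fixed $v$,
$$\mathbb E[h(v^\top z)(zz^\top-I)]=\mathbb E[h''(v^\top z)]\,vv^\top=(1+\|v\|^2)^{-3/2}vv^\top .$$
Hence
$$M=\Delta_1\,\mathbb E\big[(1+\|\Delta_1\omega\|^2)^{-3/2}\omega\omega^\top\big]\,\Delta_1^\top .$$
The middle factor is at least $cI$, because $\|\Delta_1\|\le C$ and $\omega$ has a density. So $M$ has column space $\operatorname{col}\Delta_1$, and its $p-1$ nonzero eigenvalues are at least $c$.

The threshold $1/(J+1)$ tends to zero more slowly than any power of $\nu$, and $J\ge p-1$ eventually. Thus whp exactly $p-1$ eigenvalues are kept. By (F4), $\hat P-P$ is negligible.

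**Step 4: the risk.** Since $P^\perp\Delta_1=0$, Lemma 1(iii) gives
$$\hat\beta=P^\perp\bar b+o_{\mathbb P}(1)=\beta_*+P^\perp\Delta_0+o_{\mathbb P}(1).$$
Under the test law, the $L^2$ distance between $\hat f$ and $z^\top\hat\beta$ is at most $\|\hat U-U_0\|\,\|\hat\beta\|\,(\mathbb E\|\psi\|^2)^{1/2}=o_{\mathbb P}(1)$. Lemma 1(ii) now proves (a).

For a fixed scalar $s$, the same expansion gives $\mathrm{ER}_{\eta_t}(s\hat f)=(1-s)^2\|\beta_*\|^2+s^2\rho^2+o_{\mathbb P}(1)$. Taking $s=B^2/(B^2+\rho^2)$ proves (c).

For (b), the test covariance of $T^\top\xi$ is at least $\sigma_\xi^2I$, so
$$\mathrm{ER}_{\eta_t}(f_T)=\|P^\perp\Delta_0\|^2+\mathbb E\|P\Delta_0+\Delta_1T^\top\xi\|^2\ \ge\ \|P^\perp\Delta_0\|^2+\sigma_\xi^2\|\Delta_1\|_F^2 .$$
The lower-right block of $C_\ell^{-1}$ is $V_\ell^{-1}$, where $V_\ell=\sigma_\xi^2I+\eta_\ell(1-\eta_\ell)\mu_T\mu_T^\top$. By Lemma 1(i), $\|\Delta_1\|_F^2\ge\sigma_y^2\gamma\operatorname{tr}V_\ell^{-1}-o_{\mathbb P}(1)$. Evaluating the trace proves (b). ∎

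### B.3 Proof of Theorem 2

Let $\tilde\beta=\mathbb E_{\mathcal D(\eta_t)}[z\tilde f(x)]$, with $\tilde\beta=0$ if $\tilde f$ has infinite risk. Bessel's inequality gives $\mathrm{ER}_{\eta_t}(\tilde f)\ge\|\tilde\beta-\beta_*\|^2$. Decompose $\beta_*=\beta_\parallel+\beta_\perp$ along $\operatorname{col}\Theta$ and its orthogonal complement.

**(a)** The space $\operatorname{col}\Theta$ is the orthogonal sum of $\operatorname{col}\Delta_1$ and the span of $\beta^\circ=P^\perp(\beta_*+\Delta_0)$. By Lemma 1, in probability,
$$\|\beta_\parallel\|^2=\|P\beta_*\|^2+\frac{\langle\beta_*,\beta^\circ\rangle^2}{\|\beta^\circ\|^2}\to\frac{B^4}{B^2+\rho^2},\qquad\|\beta_\perp\|^2\to R_* .$$

The law of $(\beta_*,\Theta)$ is invariant under simultaneous orthogonal transformations. So, given $\Theta$ and $\beta_\parallel$, the vector $\beta_\perp$ is uniform on a sphere in $(\operatorname{col}\Theta)^\perp$. Conditioning also on the unlabeled inputs and the procedure's internal randomness leaves this law unchanged, and it fixes $\tilde\beta-\beta_\parallel$. The squared cosine between $\tilde\beta-\beta_\parallel$ and $\beta_\perp$ therefore has mean at most $1/(d-p)$. Consequently
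$$\|\tilde\beta-\beta_*\|^2=(1+o_{\mathbb P}(1))\big(\|\tilde\beta-\beta_\parallel\|^2+\|\beta_\perp\|^2\big),\tag{3}$$
which proves (a).

**(b)** Since $p_S<p$, there is a unit vector $a$ with $\Xi^\top a=0$. Given $(\beta_*,\Theta)$ and all $(z_i,g_i,S^\top\xi_i)$, the pseudolabels are independent Gaussians with variances
$$v_i=\sigma_\xi^2\,z_i^\top\Delta_1(I-\Xi\Xi^\top)\Delta_1^\top z_i\ \ge\ \sigma_\xi^2(z_i^\top\Delta_1a)^2 .$$
Let $\mathbb P$ be the joint law of all these variables. Let $\mathbb Q$ be the same law with the pseudolabels replaced by independent $\mathcal N(0,1)$ variables. Then
$$\log\frac{d\mathbb P}{d\mathbb Q}\le\frac12\sum_{i\le2N}\Big(\hat y_i^2-\log\big(\sigma_\xi^2(z_i^\top\Delta_1a)^2\big)\Big).$$
Given a teacher with $cI\preceq\Gamma\preceq CI$, the summands are i.i.d. under $\mathbb P$, with bounded mean and variance. So the right side is at most $CN$ whp.

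Fix $c_0>0$ with $\|\beta_\parallel\|\ge c_0$ whp. Under $\mathbb Q$, the estimator $\tilde\beta$ is independent of $\beta_\parallel$, whose law is spherically symmetric. A ball of radius $\varepsilon<c_0$ covers at most a fraction $(\varepsilon/c_0)^{d-1}$ of any sphere of radius at least $c_0$. Thus
$$\mathbb P\big[\|\tilde\beta-\beta_\parallel\|\le\varepsilon\big]\le o(1)+\exp(CN)\,(\varepsilon/c_0)^{d-1}.$$
Since $N=O(d)$, this tends to zero for a small enough constant $\varepsilon$. Now apply (3). ∎

### B.4 Proof of Proposition 1

Under the hypotheses, $\omega_i=T^\top\xi_i-\mu_T/2$ is symmetric and independent of $\varphi_i$. Let $\bar w=[1;\mu_T/2]$. Then
$$\hat y_i=z_i^\top(\beta_*+\Delta\bar w)+z_i^\top\Delta_1\omega_i .$$
The first term is linear in $\varphi_i$. By equivariance, the output is $z^\top(\beta_*+\Delta\bar w)+f_0$, where $f_0$ is the output on the labels $z_i^\top\Delta_1\omega_i$.

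The map $(\Delta,(\omega_i)_i)\mapsto(-\Delta,(-\omega_i)_i)$ preserves the joint law, leaves $f_0$ unchanged, and negates $\Delta\bar w$. By the parallelogram law, at least one of two paired outcomes has excess risk at least $\|\Delta\bar w\|^2$. So this event has probability at least $\frac12$.

By Lemma 1(i), $\|\Delta\bar w\|^2\ge\sigma_y^2\gamma\,\bar w^\top C_\ell^{-1}\bar w-o_{\mathbb P}(1)$. Finally, $\bar w^\top C_\ell^{-1}\bar w=1+(\frac12-\eta_\ell)^2\mu_T^\top V_\ell^{-1}\mu_T$, which gives the stated bound. ∎

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3

**The first half of the sample.** Let $Z$ be its design matrix. Put $Y=N\|Z^+\|^2$ and $Q=\frac1N\sum_{i\le N}e(x_i)^2$, so that $\|\hat b-\beta_*\|^2\le YQ$. Let $\mathcal G=\{Y\le120,\ Q\le2m\}$.

By (F5) and Chebyshev's inequality, $\Pr[\mathcal G^c]\le2^{-N/2}+1/N$. Integrating the tail in (F5), with $N\ge10$, gives $\mathbb E[Y^2\mathbf 1_{\mathcal G^c}]\le C/N$. Since $\mathbb EQ^2\le m^2$, Cauchy–Schwarz yields
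$$\mathbb E\big[\|\hat b-\beta_*\|^2\mathbf 1_{\mathcal G^c}\big]\le Cm/\sqrt N.\tag{4}$$

Now condition on a first half in $\mathcal G$. Put $v(u)=\delta(u)+\beta_*-\hat b$ and $K=\mathbb E\,vv^\top$. A fresh residual is $r=z^\top v+\tilde e$. With $t^2=900m$,
$$\|v\|^2+\mathbb E[\tilde e^2\mid u]=\mathbb E[r^2\mid u]\le(1+\sqrt{240})^2m\le t^2/3 .$$
In particular, $\operatorname{tr}K\le t^2/3$.

**The population matrix.** Let $M=\mathbb E[h(r/t)(zz^\top-I)]$. Fix a unit vector $a$, and put $X=a^\top z$ and $r_a=z^\top v+\tilde e_a$. Since $|h'|\le1/\sqrt2$ and $\mathbb E(X^2-1)^2=2$,
$$\big|a^\top Ma-\mathbb E[h(r_a/t)(X^2-1)]\big|\le\sqrt\iota/t .$$
The variable $r_a$ is affine in $X$ with slope $a^\top v$. Integrating by parts twice,
$$\mathbb E[h(r_a/t)(X^2-1)\mid u]=t^{-2}(a^\top v)^2\,\mathbb E[h''(r_a/t)\mid u].$$

Given $u$, the variable $\tilde e_a$ is uncorrelated with $z$, and its second moment is at most that of $\tilde e$. So $\mathbb E[r_a^2\mid u]\le t^2/3$. From $1-\frac32s^2\le h''(s)\le1$ we get $\mathbb E[h''(r_a/t)\mid u]\in[\frac12,1]$. With $\varepsilon=\|\hat M-M\|+\sqrt\iota/t$, this proves
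$$\frac K{2t^2}-\varepsilon I\ \preceq\ \hat M\ \preceq\ \frac K{t^2}+\varepsilon I.\tag{5}$$

**Proof of (1).** If $k<d$, the upper bound in (5) shows that the $(k+1)$-th eigenvalue of $\hat M$ is at most $\frac1{3(k+1)}+\varepsilon$. So for every $k$, each unit vector $a\in\ker\hat P$ has $a^\top\hat Ma\le\frac1{k+1}+\varepsilon$. The lower bound in (5) then gives $a^\top Ka\le2t^2(\frac1{k+1}+2\varepsilon)$.

For any reweighting, $\delta_\varrho+\beta_*-\hat b=\mathbb E[\varrho v]$, and $(a^\top\mathbb E[\varrho v])^2\le\mathbb E\varrho^2\cdot a^\top Ka$. Therefore, on $\mathcal G$,
$$\|\hat P^\perp(\hat b-\beta_*)\|\le\|\delta_\varrho\|+\Big(2t^2\,\mathbb E\varrho^2\,\big(\tfrac1{k+1}+2\varepsilon\big)\Big)^{1/2}.$$
By (F1), $\mathbb E\|\hat M-M\|\le C\sqrt{d/N}$. Taking $L^2$ norms and using (4) and $\mathbb E\varrho^2\ge1$ proves (1).

**Proof of (a).** The decomposition $\hat\beta-\beta_*=\hat P^\perp(\hat b-\beta_*)-\hat P\beta_*$ is orthogonal, which gives the identity. For fixed $e$, the residuals do not depend on $\beta_*$, so neither does $\mathbb E\hat P$. Its trace is at most $k$, which gives the Gaussian average.

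Suppose $e$ depends on $z$ only through a subspace $V$. Then $\mathbb E\hat P$ commutes with every orthogonal map that fixes $V$ pointwise. On $V^\perp$ it is therefore a multiple of the identity, and the multiple is at most $k/\dim V^\perp\le2k/d$.

**Proof of (b).** For a fresh labeled sample,
$$y-z^\top\hat\beta=(\hat Pz)^\top\beta_*+\big[z^\top\hat P^\perp(\beta_*-\hat b)+\epsilon\big].$$
Given the unlabeled data, the bracket is a centered Gaussian independent of $\hat Pz$, with variance $s^2=\|\hat P^\perp(\hat b-\beta_*)\|^2+\sigma_y^2$. By the inverse-Wishart mean, least squares on the $k'=\operatorname{rank}\hat P\le k$ coordinates estimates $\hat P\beta_*$ with mean squared error $s^2k'/(L-k'-1)$. Add the error in $\ker\hat P$ and take expectations. ∎

### C.2 Proof of Theorem 4

**Upper bound.** For $k=0$ the output is $\hat b$, whose risk is at most $Cm$ by the definition of $\mathcal G$ and (4). For general $k$, Theorem 3 bounds the risk by
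$$C\kappa m\Big(\frac1{k+1}+\sqrt{\frac dN}\Big)+\frac{kB^2}d .$$
Take $k=\lfloor\sqrt{\kappa md}/B\rfloor$ or $k=0$, whichever gives the smaller bound.

**A reduction for the lower bound.** Let $\vartheta\in\mathbb R^d$ be independent of $\beta_*$, with its first $q$ coordinates independent and uniform on $\{\pm\alpha\}$ and the rest zero. It will index the teacher. Let $\mathcal O$ consist of the sample together with $\bar b=\beta_*+\vartheta$. Given $\bar b$, estimating $\beta_*$ is equivalent to estimating $\vartheta$.

Pinsker's inequality gives $\mathbb E(\mathbb E[\vartheta_j\mid\mathcal O])^2\le2\alpha^2I(\vartheta_j;\mathcal O)$. Independence of the coordinates gives $\sum_jI(\vartheta_j;\mathcal O)\le I(\vartheta;\mathcal O)$. So every estimator has average risk at least
$$\alpha^2\big(q-2I(\vartheta;\mathcal O)\big).\tag{6}$$
The Gaussian channel bound gives $I(\vartheta;\bar b)\le q\alpha^2d/(2B^2)$.

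Put $m_0=m/10$. In both families below, $\iota=0$, and $e$ given $u$ is a centered Gaussian of variance at most $m/2$. Hence $\mathbb E[e^4\mid u]\le m^2$.

**First family.** Let $q=d$ and $\alpha^2=\tau/d$, where $\tau=m_0\min\{1,\frac13(\kappa-1)\sqrt{d/N}\}$. Let $u$ be a uniform sign, let $\zeta\sim\mathcal N(0,1)$ be independent of it, and put $\theta=(\kappa-1)^{-1/2}\le1$. Define
$$e=(1-\theta u)\,z^\top\vartheta+\sqrt{m_0}\,\zeta .$$
The reweighting $\varrho=1+u/\theta$ has $\mathbb E\varrho^2=\kappa$ and $\delta_\varrho=0$.

Given $z,\bar b,\vartheta$, the variable $\hat y-z^\top\bar b$ has law $\frac12\mathcal N(s,m_0)+\frac12\mathcal N(-s,m_0)$, with $s=\theta z^\top\vartheta$. Its KL divergence from $\mathcal N(0,m_0)$ is at most $\log(1+\chi^2)=\log\cosh(s^2/m_0)\le s^4/(2m_0^2)$. Summing over the $2N$ samples,
$$I(\vartheta;\mathcal O)\le\frac{d\tau}{2B^2}+\frac{3N\theta^4\tau^2}{m_0^2}\le\frac d{20}+\frac d3 .$$
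By (6), the risk is at least $\tau/5\ge c\min\{m,\kappa m\sqrt{d/N}\}$.

**Second family.** Let $\alpha^2=\min\{B^2/(2d),m_0\}$ and
$$q=\Big\lfloor\min\Big\{d,\ \frac{m_0}{\alpha^2},\ \frac{\sqrt{(\kappa-1)m_0}}\alpha\Big\}\Big\rfloor\ge1 .$$
Let $u$ be uniform on $\{\pm1\}^q\times\{0\}^{d-q}$, and define $e=z^\top(\vartheta+\sqrt{m_0/q}\,u)$. The reweighting $\varrho=1-\sqrt{q/m_0}\,\vartheta^\top u$ has $\delta_\varrho=0$ and $\mathbb E\varrho^2=1+q^2\alpha^2/m_0\le\kappa$.

The sample depends on $(\beta_*,\vartheta)$ only through $\bar b$. So $I(\vartheta;\mathcal O)=I(\vartheta;\bar b)\le q/4$. By (6) and $B^2\ge m$, the risk is at least
$$q\alpha^2/2\ \ge\ c\min\{m,\ B\sqrt{\kappa m/d}\}.$$

The larger of the two lower bounds is within a constant factor of the claimed rate. ∎
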